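# DISTRIBUTED RANKING WITH LOCAL RATING SCALES: POOLING IS COMPUTATIONALLY HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies pairwise ranking from $N$ samples stored on $p$ processors, $n=N/p$ on each. The processors agree on the order of the items, but each has its own item distribution and its own monotone rating scale. With unlimited computation, excess misranking risk of order $N^{-1/2}$ is attainable for every $n\ge2$. We prove that in polynomial time the rate is $n^{-1/2}$, up to logarithms and polynomial factors in the dimension and a resolution parameter. A simple communication strategy attains this rate. If learning parity with noise is hard, no efficient algorithm improves it by any power of $p$, even with all the data in one place. We also prove, unconditionally, that efficient statistical query algorithms cannot noticeably beat random guessing unless $n$ is at least a power of the number of features.

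## 1 INTRODUCTION

A central question of distributed kernel learning is how many partitions can be used without losing the rate of the whole sample (Zhang et al., 2015; Lin & Cevher, 2020). Communication between processors relaxes the known restrictions (Lin et al., 2020). For pairwise ranking, this program was developed by H. Chen et al. (2019; 2021). It was continued in *Distributed Least Square Ranking with Random Features* (cited below as DRF), which reduces each message to a vector of $m$ random-feature coefficients.

These ranking methods compare two labels only when both lie on the same processor. Their analysis assumes that all processors sample from one distribution, so discarding the other pairs is only a way to save work. In the movie and joke ratings on which they are tested, there is a second reason to compare locally. Different reviewers rate different items and use the rating scale differently. Ranking appears well suited to such data, because it needs only the common order and never has to estimate a local scale. One therefore expects many small processors to be as useful as one large processor.

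We show that this expectation is correct statistically and false computationally. The contributions are as follows.

1) We determine the polynomial-time rate as a function of $n$ and $p$. Exhaustive search attains $N^{-1/2}$, and an efficient method with messages of length $m$ attains $n^{-1/2}$ (Theorem 1). Our main result is that any polynomial gain from the number of processors would solve learning parity with noise (Theorem 2). This holds with unlimited communication, and even if the local regression functions are positive multiples of one linear function.

2) In high dimension the loss can be total. If $n=m^{o(1)}$, polynomially many statistical queries give a vanishing advantage over random guessing, although a constant fraction of the processors have noiseless labels (Theorem 3).

Section 2 defines the model, Section 3 the algorithms, and Section 4 states the results. Section 5 discusses earlier work. The proofs are in the Appendix.

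## 2 BACKGROUND

We identify an input with its feature vector $\mathbf x\in\mathbb R^m$, for example its rescaled random features. We assume $\|\mathbf x\|\le1$ and $y\in[-1,1]$. Processor $j$ holds a set $D_j$ of $n\ge2$ independent samples from a distribution $\rho_j$. The sets $D_1,\dots,D_p$ are independent, and $N=np$.

### 2.1 RANKING WITH LOCAL RATING SCALES

Let $f_j(\mathbf x)=\mathbb E_{\rho_j}[y\mid\mathbf x]$.

**Assumption 1 (common order).** There is a score $t(\mathbf x)=\langle\mathbf w^*,\mathbf x\rangle$ with $\|\mathbf w^*\|\le1$ such that $f_j=u_j\circ t$ for every $j$, where each $u_j$ is nondecreasing.

Both $\mathbf w^*$ and the scales $u_j$ are unknown. Put $\iota(a)=(1-\operatorname{sgn}a)/2$, with $\operatorname{sgn}0=0$. The mid-rank of $\mathbf x$ on processor $j$ is $r_j(\mathbf x)=\mathbb E_{\mathbf x'\sim\rho_j}\,\iota(t(\mathbf x')-t(\mathbf x))$.

**Assumption 2 (resolution).** For some $L\ge1$, every $j$ and almost every pair from $\rho_j$,
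$$|r_j(\mathbf x)-r_j(\mathbf x')|\le L\,|t(\mathbf x)-t(\mathbf x')|.$$

This holds if the score has a density bounded by $L$, or if its distinct values are at least $1/L$ apart. The scales may be discontinuous. We write $\mathcal P(m,L)$ for the instances that satisfy both assumptions.

The misranking risk of a function $f$ is
$$\mathcal R(f)=\frac1p\sum_{j=1}^p\mathbb E_{\rho_j\otimes\rho_j}\big[(y-y')_+\,\iota(f(\mathbf x)-f(\mathbf x'))\big].$$
For binary labels this is the test criterion of DRF, up to normalization and the treatment of ties. The advantage of $f$ over random guessing is
$$\mathrm{Adv}(f)=\mathcal R(0)-\mathcal R(f)=\frac1{4p}\sum_j\mathbb E\big[(y-y')\operatorname{sgn}(f(\mathbf x)-f(\mathbf x'))\big].$$
The score $t$ minimizes $\mathcal R$, and the excess risk is
$$\mathcal E(f)=\mathcal R(f)-\mathcal R(t)=\frac1p\sum_j\mathbb E\big[(f_j(\mathbf x)-f_j(\mathbf x'))_+\,\iota(f(\mathbf x)-f(\mathbf x'))\big].\tag{1}$$

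### 2.2 MODELS OF COMPUTATION

In *learning parity with noise* (LPN) in dimension $\kappa$, a secret $v\in\{0,1\}^\kappa$ is drawn uniformly. An oracle returns independent pairs $(a,e)$, where $a\in\{0,1\}^\kappa$ is uniform and $e$ is $(-1)^{\langle v,a\rangle}$ flipped with probability $1/4$. The standard LPN assumption is that no polynomial-time algorithm recovers $v$ with probability $2/3$. The algorithm of Blum et al. (2003) takes time $2^{\mathcal O(\kappa/\log\kappa)}$.

In the *statistical query* model (Kearns, 1998), processors are drawn from a population of distributions that share $\mathbf w^*$. Averages over $j$ become expectations over this population. A query is any function from an entire local data set to $[-1,1]$, and the answer is its population mean up to a tolerance $\tau$. Queries may be adaptive. This abstracts distributed methods that use the processors only through averages of local messages, as those of DRF do.

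## 3 PROPOSED ALGORITHMS

### 3.1 MINIMI­ZING THE LOCAL MISRANKING ERROR

The statistical benchmark is $\hat f_{\rm ERM}=\langle\hat{\mathbf w},\cdot\rangle$, where $\hat{\mathbf w}$ minimizes
$$\sum_j\ \sum_{(\mathbf x,y),(\mathbf x',y')\in D_j}(y-y')_+\,\iota(\langle\mathbf w,\mathbf x-\mathbf x'\rangle).$$

**Complexity Analysis.** Enumerating the orders induced by linear scores takes time $N^{\mathcal O(m)}$.

### 3.2 DISTRIBUTED RANKING WITH ISOTONIC RESIDUALS (DRANK-ISO)

Least square ranking centers the residuals on each processor, which removes a local offset. To remove a local monotone scale, we use the residuals of an isotonic fit. The result is a distributed form of the Isotron of Kalai & Sastry (2009).

---
**Algorithm 1** DRank-Iso

**Initialize:** $\mathbf w^0=\mathbf 0$.

**For** $l=0,\dots,M-1$:

- **Local processor $j$:** compute the least squares fit $(\hat y_i)$ of its labels by a nondecreasing function of $\langle\mathbf w^l,\mathbf x_i\rangle$. Send $\mathbf g_j(\mathbf w^l)=\frac1n\sum_i(y_i-\hat y_i)\mathbf x_i$.
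- **Global processor:** broadcast $\mathbf w^{l+1}=\mathbf w^l+\frac1p\sum_j\mathbf g_j(\mathbf w^l)$.

**Output:** $\hat f_{\rm Iso}=\langle\mathbf w^l,\cdot\rangle$ for a uniformly random $l<M$.

---

**Complexity Analysis.** In each round, a processor uses $\mathcal O(mn+n\log n)$ operations and sends $m$ numbers.

## 4 THEORETICAL ANALYSIS

### 4.1 CONVERGENCE RATES OF THE TWO ALGORITHMS

**Theorem 1.** *There is an absolute constant $C$ such that, on every instance of $\mathcal P(m,L)$,*
$$\mathbb E\,\mathcal E(\hat f_{\rm ERM})\le C\sqrt{\frac mN},\qquad \mathbb E\,\mathcal E(\hat f_{\rm Iso})\le CL\left(\frac1{\sqrt n}+\frac1{\sqrt M}+\sqrt{\frac{m\log N}{N}}\right).$$

**Remark 1.** If all $\rho_j$ coincide, one can merge the data and apply the second bound with $p=1$. The rate $N^{-1/2}$ is then attained efficiently, up to a logarithm. Otherwise the term $n^{-1/2}$ remains, however many processors take part.

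### 4.2 LOWER BOUND FOR POLYNOMIAL-TIME ALGORITHMS

The algorithm in the next theorem receives all the data. It may output any efficiently computable scoring function, or a different one for each processor.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa,n\ge2$, $p\ge4(\kappa+1)^3$, $m=(\kappa+1)^2+1$ and $L=8\kappa^3$. Suppose that an algorithm with training and evaluation time $T$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le\frac{c}{\kappa^5(\log p)^{5/2}}\cdot\frac1{\sqrt n}$$
*on every instance of $\mathcal P(m,L)$ with labels $\pm1$ and $f_j=c_jt$, $c_j>0$. Then LPN in dimension $\kappa$ can be solved with probability at least $2/3$ in time $\mathrm{poly}(T,N)$.*

**Corollary 1.** *Assume that LPN is hard, and fix $a,\delta>0$ and $\gamma\ge0$. No polynomial-time algorithm satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le a(mL)^a\,n^{-1/2}\,p^{-\delta}$$
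*on all instances with $n=\lceil2p^\gamma\rceil$.*

*Proof.* Apply Theorem 2 with $p=\kappa^s$ for a sufficiently large constant integer $s$. $\square$

**Remark 2.** Theorem 1 and Corollary 1 identify the exponents of $n$ and $p$. In particular, an efficient algorithm cannot keep the rate $\mathrm{poly}(m,L)N^{-1/2}$ with $N^\epsilon$ partitions, for any $\epsilon>0$. If LPN requires time $2^{\kappa^\epsilon}$, then taking $n\approx2^{\kappa^{\epsilon/2}}$ shows that this rate is already lost with polylogarithmically many partitions.

**Remark 3.** In the hard instance, each processor has a tag and rates two items. The tag determines which item is better, through a quadratic function of the LPN secret. From LPN samples we can produce only a combination of the label laws for the two orders, and this appears to violate Assumption 1. The key step shows that, on $n$ samples, the combination is nearly equal to a different mixture in which every component has the correct order.

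### 4.3 LOWER BOUND FOR STATISTICAL QUERIES

The signal in Theorem 2 is weak. The next theorem concerns strong signals and needs no unproved assumption.

**Theorem 3.** *For every $C\ge1$ there is $c>0$ such that the following holds for all large $m$ and all $2\le n\le m^c$. Consider any randomized algorithm that makes at most $m^C$ queries of tolerance $m^{-C}$. There are a population in $\mathcal P(m,m)$ and a valid query oracle such that*
$$\mathrm{Adv}(t)\ge\frac1{20},\qquad\text{but}\qquad\mathrm{Adv}(\hat f)\le m^{-c}\quad\text{with probability at least }0.99 .$$

**Remark 4.** Polynomially large local samples are also sufficient. With $mM$ queries of tolerance $1/(M\sqrt m)$, Algorithm 1 has expected excess risk $\mathcal O(L/\sqrt n+L/\sqrt M)$; see Appendix B.2.

**Remark 5.** Both lower bounds apply to Gaussian kernel methods and their random-feature approximations. Append one coordinate so that all inputs lie on the unit sphere. There $t$ equals $e^{1/2}\langle\mathbf w^*,\mathbf x\rangle e^{-\|\mathbf x\|^2/2}$, which has norm at most $e^{1/2}$ in the RKHS of $e^{-\|\mathbf x-\mathbf x'\|^2/2}$.

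## 5 COMPARED WITH THE RELATED WORKS

Table 1: Excess risk with local rating scales. The first three rows omit logarithms and polynomial factors in $m$ and $L$.

| Algorithms | Communication per processor | Result |
|---|---|---|
| Exhaustive search | all data | $N^{-1/2}$ |
| DRank-Iso with $M=n$ | $m$ per round | $n^{-1/2}$ |
| Any polynomial-time algorithm, under LPN | unrestricted | cannot attain $n^{-1/2}p^{-\delta}$ |
| Statistical queries, $n=m^{o(1)}$ | polynomial | $\Omega(1)$ |

The distributed methods cited in the introduction assume one common distribution. Their restrictions on $p$ concern particular estimators and disappear if the data are merged. The restriction proved here concerns every efficient estimator and survives merging. We use none of the theorems of DRF.

The model is closely related to fixed-effects rank estimation (Manski, 1987; Abrevaya, 2000) and to query-specific monotone retargeting (Acharyya et al., 2012). Duchi et al. (2013) prove that many convex pairwise surrogates are inconsistent, and recover consistency by aggregating more and more observations per query. Our results quantify a need for large local samples that is not tied to a surrogate. Theorem 1 adapts known arguments: those of Clémençon et al. (2008) for the first bound, and the Isotron analysis of Kalai & Sastry (2009) and Hu et al. (2024) for the second.

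The closest lower bounds concern halfspaces with Massart noise. They are known for statistical queries (S. Chen et al., 2020; Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022) and under subexponential hardness of learning with errors (Diakonikolas et al., 2022). They correspond to one comparison per processor. With $n$ samples per processor, the learner also sees joint moments of the labels up to order $n$, including moments of the local noise level. Our constructions must hide these as well, for growing $n$, while keeping the samples on each processor independent.

We borrow several ideas. Lifting polynomial thresholds to halfspaces is used in the Massart lower bounds. Interpolating parity on its typical range appears in Daniely (2016). Shifting an LPN sample by a known vector is used by Applebaum et al. (2009), and rejection kernels by Brennan et al. (2018). The orthogonality argument for statistical queries is due to Blum et al. (1994). Moment matching is a standard technique (Wu & Yang, 2020); Aiyer & Shao (2026) use it for information-theoretic lower bounds on ranking from heterogeneous users.

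## 6 CONCLUSIONS

When processors share an order but not a rating scale, ranking has statistical rate $N^{-1/2}$ and, under LPN, polynomial-time rate $n^{-1/2}$. Communication does not close this gap. We have not determined the optimal dependence on $m$ and $L$. Theorem 3 is restricted to statistical queries, which exclude noisy-parity solvers such as that of Blum et al. (2003). Whether its conclusion holds for all efficient algorithms remains open.

## A PRELIMINARY DEFINITIONS

For $a,b\in\mathbb R^n$, let $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$. For a signed measure $\mathsf X$ on a finite set, $\|\mathsf X\|_1$ is the sum of its absolute masses, and $\langle F,\mathsf X\rangle$ is the integral of $F$. Sections B, C and D prove Theorems 1, 2 and 3, and notation introduced in one of them is local to it. Section E states the standard results that we use.

## B PROOF OF THEOREM 1

### B.1 BOUND TERMS

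**Lemma 1.** *Let $h_j$ be functions of two samples with $|h_j|\le2$. Let $U(\mathbf w)$ be the average of $h_j\cdot\iota(\langle\mathbf w,\mathbf x-\mathbf x'\rangle)$ over all $j$ and all ordered pairs of distinct samples in $D_j$. Then $\mathbb E\sup_{\mathbf w}|U(\mathbf w)-\mathbb EU(\mathbf w)|\le C\sqrt{m/N}$.*

*Proof.* Permute each $D_j$ and split it into $\lfloor n/2\rfloor$ disjoint pairs. Then $U$ is the mean, over permutations, of an average of $p\lfloor n/2\rfloor\ge N/3$ independent terms. By Jensen's inequality it suffices to treat one such average. Symmetrize, and remove $h_j$ by the contraction principle. Since $\iota$ is the mean of the indicators of an open and a closed half-line, Proposition 1 applies. $\square$

Fix a processor and a vector $\mathbf w$. Let $f,t,r,y,\hat y\in\mathbb R^n$ list the regression values, scores, mid-ranks, labels and fitted values. Put $\xi=y-f$ and
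$$\hat r_i=\frac1n\sum_k\iota(t_k-t_i),\qquad Z_j(\mathbf w)=\max_{a}\Big|\frac1n\sum_i\xi_i\mathbf 1\{\langle\mathbf w,\mathbf x_i\rangle\ge a\}\Big|,$$
$$\hat{\mathcal E}_j(\mathbf w)=\frac1{n^2}\sum_{i,k}(f_i-f_k)_+\,\iota(\langle\mathbf w,\mathbf x_i-\mathbf x_k\rangle).$$

**Lemma 2.** *Almost surely, for all $\mathbf w$,*
$$\hat{\mathcal E}_j(\mathbf w)\le2L\langle\mathbf g_j(\mathbf w),\mathbf w^*\rangle+14LZ_j(\mathbf w)-2L\langle\xi,t\rangle_n+\frac4n\sum_i|\hat r_i-r_i|.$$

*Proof.* Let $\bar r_i=\frac1n\sum_k\iota(\hat y_k-\hat y_i)$. For every $a\in\mathbb R^n$,
$$\langle a,\hat r-\bar r\rangle_n=\frac1{4n^2}\sum_{i,k}(a_i-a_k)\big(\operatorname{sgn}(t_i-t_k)-\operatorname{sgn}(\hat y_i-\hat y_k)\big).$$
For $a=\hat y$ this is nonpositive. For $a=f$ it equals $n^{-2}\sum_{i,k}(f_i-f_k)_+\iota(\hat y_i-\hat y_k)$. That is at least $\hat{\mathcal E}_j/2$, because $\langle\mathbf w,\mathbf x_i-\mathbf x_k\rangle\le0$ implies $\hat y_i\le\hat y_k$. With $e=f-\hat y$, we obtain
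$$\hat{\mathcal E}_j\le2\langle e,\hat r-\bar r\rangle_n.\tag{2}$$

Let $\theta$ be nondecreasing. Proposition 2 gives $\langle e,\theta(\hat y)\rangle_n=-\langle\xi,\theta(\hat y)\rangle_n$. By summation by parts, its absolute value is at most $3BZ_j$ if $|\theta|\le B$, and at most $Z_j$ if $0\le\theta\le1$. In particular, $|\langle e,\bar r\rangle_n|\le Z_j$.

Put $H=Lt-r$, so that $|H_i|\le2L$. By Assumptions 1 and 2, $f_i>f_k$ implies $H_i\ge H_k$. Define the nondecreasing function
$$\theta(q)=\max\big(\{-2L\}\cup\{H_k:f_k<q\}\big).$$
Then $(f_i-q)(H_i-\theta(q))\ge0$ for all $i$ and $q$. Hence $\langle e,H\rangle_n\ge\langle e,\theta(\hat y)\rangle_n\ge-6LZ_j$, that is,
$$\langle e,r\rangle_n\le L\langle e,t\rangle_n+6LZ_j.$$
Finally, $\langle e,t\rangle_n=\langle\mathbf g_j,\mathbf w^*\rangle-\langle\xi,t\rangle_n$ and $|e_i|\le2$. Substituting in (2) proves the lemma. $\square$

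### B.2 PROOF OF THEOREM 1

The first bound follows from Lemma 1 with $h_j=(y-y')_+$.

For the second, let $\mathbf g=\frac1p\sum_j\mathbf g_j$. Proposition 2 gives $\langle\mathbf g(\mathbf w),\mathbf w\rangle\le0$ and $\|\mathbf g(\mathbf w)\|\le1$. Thus $\|\mathbf w^M\|^2\le M$, and
$$\frac1M\sum_{l<M}\langle\mathbf g(\mathbf w^l),\mathbf w^*\rangle=\frac{\langle\mathbf w^M,\mathbf w^*\rangle}M\le M^{-1/2}.$$

Condition on the inputs, and let $\bar Z=\frac1p\sum_jZ_j$. For fixed $\mathbf w$, Doob's inequality gives $\mathbb E\bar Z(\mathbf w)\le2/\sqrt n$. Changing one label changes $\bar Z(\mathbf w)$ by at most $2/N$. Moreover, $\bar Z(\mathbf w)$ depends on $\mathbf w$ only through the signs of at most $N^2$ linear forms. The bounded differences inequality and Proposition 1 give
$$\mathbb E\sup_{\mathbf w}\bar Z(\mathbf w)\le2/\sqrt n+C\sqrt{m\log N/N}.$$
Also $\mathbb E\langle\xi,t\rangle_n=0$ and $\mathbb E|\hat r_i-r_i|\le1/\sqrt n$.

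Now average Lemma 2 over $j$ and $l$. Lemma 1, with $h_j=(f_j(\mathbf x)-f_j(\mathbf x'))_+$, compares $\frac n{n-1}\cdot\frac1p\sum_j\hat{\mathcal E}_j$ with (1) uniformly in $\mathbf w$. This proves the theorem. $\square$

For Remark 4, take the population expectation of Lemma 2 at each fixed $\mathbf w$. The queries change each update by a vector of norm at most $1/M$. Therefore $\|\mathbf w^l\|\le2M$ and $\|\mathbf w^{l+1}\|^2\le\|\mathbf w^l\|^2+8$, and the same argument applies.

## C PROOF OF THEOREM 2

### C.1 BOUND TERMS

A *tag* is $\zeta=(z_1,q_1,z_2,q_2)$, with $z_i\in\{0,1\}^\kappa$ and $q_i\in\{0,\dots,\kappa\}$. For a secret $v$, define the integers $d_i=\langle v,z_i\rangle-q_i\in[-\kappa,\kappa]$ and
$$\lambda(\zeta)=\frac{(-1)^{d_1}}2\Big(1-\frac{d_2^2}{\kappa^2}\Big)+\frac{(-1)^{d_2}}2\Big(1-\frac{d_1^2}{\kappa^2}\Big).$$
Call the tag *marked* if $d_1=d_2=0$. With $\eta=1/(2\kappa^2)$,
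$$\lambda=1\ \text{ on marked tags},\qquad|\lambda|\le1-\eta\ \text{ on all other tags}.\tag{3}$$

**Lemma 3.** *From one LPN sample, one can generate in polynomial time a uniform tag $\zeta$ and a sign $\sigma$ with $\mathbb E[\sigma\mid\zeta]=\lambda(\zeta)/4$.*

*Proof.* Draw $z_2,q_2,q_1$ uniformly, and let $|z_2|$ be the Hamming weight of $z_2$. Then
$$d_2=\Big(\frac{|z_2|}2-q_2\Big)-\frac12\sum_iz_{2,i}(-1)^{v_i}.$$
The absolute values of these coefficients sum to $\max(q_2,|z_2|-q_2)\le\kappa$. Hence
$$1-d_2^2/\kappa^2=\sum_uF_u(-1)^{\langle v,u\rangle},\qquad\sum_u|F_u|\le2.$$
Here $u$ ranges over binary vectors of weight at most two, and the $F_u$ are computable without $v$.

Let $(a,e)$ be the LPN sample. Choose $u$ with probability $|F_u|/2$, and set
$$z_1=a\oplus u,\qquad\sigma=\operatorname{sgn}(F_u)(-1)^{q_1}e.$$
With the remaining probability, set $z_1=a$ and let $\sigma$ be a fair sign. In every case $z_1$ is uniform and independent of the other choices. Therefore
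$$\mathbb E[\sigma\mid\zeta]=\sum_u\frac{F_u}2(-1)^{q_1}\cdot\frac12(-1)^{\langle v,z_1\rangle+\langle v,u\rangle}=\frac{(-1)^{d_1}}4\Big(1-\frac{d_2^2}{\kappa^2}\Big).$$
Exchanging the two halves of the tag with probability $1/2$ gives the claim. $\square$

Set
$$J=\lceil\ln(800p)\rceil,\qquad h=\frac1{\lceil96J^{5/2}\sqrt n\,\rceil},\qquad\beta=\frac\eta{12},\qquad\Delta=\frac{\beta h}2 .$$
Define the negative nodes $g_k=-\Delta-hk^2$ for $0\le k\le J$. The nodes and $\Delta$ lie in $[-A,A]$, where $A=2hJ^2$ satisfies
$$A\sqrt{nJ}\le1/48.\tag{4}$$
Let $\mu$ put mass $1/(4k^2)$ on $g_k$ for $k\ge1$, and the remaining mass on $g_0$.

**Lemma 4.** *If $|\lambda|\le1-\eta$, there is a probability measure $\nu_\lambda$ on $\{g_0,\dots,g_J\}$ whose moments of orders $0,\dots,J$ equal those of the signed measure $\lambda\delta_\Delta+(1-\lambda)\mu$.*

*Proof.* By Lagrange interpolation, $P(\Delta)=\sum_k\ell_kP(g_k)$ for every polynomial $P$ of degree at most $J$, where
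$$\ell_k=\prod_{0\le i\le J,\ i\ne k}\frac{\beta+i^2}{i^2-k^2}.$$
For $k\ge1$,
$$\prod_{1\le i\le J,\ i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2(J!)^2}{(J-k)!\,(J+k)!}\le2.$$
Thus $|\ell_k|\le2\beta e^{\beta\pi^2/6}/k^2\le3\beta/k^2=\eta/(4k^2)$.

Define $\nu_\lambda(g_k)=\lambda\ell_k+(1-\lambda)\mu(g_k)$. This has the required moments, including total mass one. Since $\eta\le1-\lambda\le2$,
$$0\le\nu_\lambda(g_k)\le\frac{2+\eta}{4k^2}\qquad(k\ge1).$$
As $\eta\le1/8$, these upper bounds sum to less than one. So $\nu_\lambda(g_0)\ge0$ as well. $\square$

Put $\nu_1=\delta_\Delta$. Let $\mathsf B_g$ be the law of $n$ independent signs with mean $g$, and let $\mathsf B_\nu=\int\mathsf B_g\,d\nu(g)$. The *ideal law* of $(\zeta,g,\omega)$ is defined by drawing $\zeta$ uniformly, then $g\sim\nu_{\lambda(\zeta)}$, then $\omega\sim\mathsf B_g$. By (3),
$$g=\Delta\ \text{ on marked tags},\qquad g\le-\Delta\ \text{ on all other tags}.\tag{5}$$

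**Lemma 5.** *Using the LPN oracle, one can sample $(\zeta,\omega)$ within total variation distance $8e^{-J}$ of its ideal law, in expected time polynomial in $\kappa$, $n$ and $J$.*

*Proof.* Let $\varrho(\omega)=\mathsf B_\Delta(\omega)/\mathsf B_\mu(\omega)-1$, and let $\bar\varrho$ be $\varrho$ clipped to $[-1/4,1/4]$. Draw $(\zeta,\sigma)$ by Lemma 3, and draw $\omega\sim\mathsf B_\mu$ independently. Accept with probability $(1+4\sigma\bar\varrho(\omega))/2$, and otherwise start again. Each trial succeeds with probability at least $3/8$. The accepted pair has law proportional to
$$\Pr(\zeta)\,\mathsf B_\mu(\omega)\big(1+\lambda(\zeta)\bar\varrho(\omega)\big).\tag{6}$$

*Clipping.* The density of $\mathsf B_g$ with respect to the uniform law is $\prod_i(1+g\omega_i)$. Let $\mathcal T=\{|\sum_i\omega_i|\le2\sqrt{nJ}\}$ and $|g|\le A$. On $\mathcal T$, the logarithm of the density has absolute value at most $2A\sqrt{nJ}+nA^2\le1/20$, by (4). Hence $|\varrho|\le e^{1/10}-1<1/4$ on $\mathcal T$. Proposition 4 and (4) give $\mathsf B_g(\mathcal T^c)\le2e^{-J}$.

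Replacing $\bar\varrho$ by $\varrho$ therefore changes (6) by at most $4e^{-J}$ in $\|\cdot\|_1$. The result is $\Pr(\zeta)\big(\lambda\mathsf B_\Delta+(1-\lambda)\mathsf B_\mu\big)$.

*Moments.* Expand $\prod_i(1+g\omega_i)=\sum_kg^ke_k(\omega)$ in elementary symmetric polynomials. Under the uniform law, $\mathbb E|e_k|\le\binom nk^{1/2}\le n^{k/2}$. The terms with $k>J$ thus have total $L^1$ norm at most $48^{-J}$.

The signed measure $\lambda\delta_\Delta+(1-\lambda)\mu-\nu_\lambda$ has norm at most $4$, and by Lemma 4 it annihilates all other terms. So
$$\|\lambda\mathsf B_\Delta+(1-\lambda)\mathsf B_\mu-\mathsf B_{\nu_\lambda}\|_1\le4\cdot48^{-J}.$$

Thus (6) is within $8e^{-J}$ of the ideal law in $\|\cdot\|_1$. Normalization at most doubles this, and total variation distance is half of $\|\cdot\|_1$. $\square$

### C.2 PROOF OF THEOREM 2

**The instance.** Let $\tilde z_i=(z_i,-q_i)$ and $\tilde v=(v,1)$, so that $d_i=\langle\tilde v,\tilde z_i\rangle$. Define vectors in $\mathbb R^m$ by
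$$\mathbf x_\zeta=\frac{(1,\ \tilde z_1\tilde z_1^{\top}+\tilde z_2\tilde z_2^{\top})}{5\kappa^2},\qquad\mathbf w^*=\frac{(1/2,\ -\tilde v\tilde v^{\top})}{3\kappa}.$$
Both have norm at most one, and
$$t(\mathbf x_\zeta)=\frac{1/2-d_1^2-d_2^2}{15\kappa^3}.$$

To $(\zeta,g)$ we associate the following processor. Its input is $\epsilon\mathbf x_\zeta$ for a fair sign $\epsilon$, and its label is a sign with mean $\epsilon g$. By (5), $g$ and $t(\mathbf x_\zeta)$ have the same sign, so the regression function is a positive multiple of $t$. The two scores differ by at least $1/(15\kappa^3)$, and the two mid-ranks differ by $1/2$. Hence Assumption 2 holds with $L=8\kappa^3$.

If $\omega\sim\mathsf B_g$ and the $\epsilon_i$ are independent fair signs, then $(\epsilon_i\mathbf x_\zeta,\epsilon_i\omega_i)_{i\le n}$ is an independent sample from this processor. It can be formed from $(\zeta,\omega)$ without knowing $g$ or $v$.

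**The reduction.** Generate $p$ data sets in this way, using Lemma 5, and run the ranking algorithm. Its input is within total variation distance $8pe^{-J}\le0.01$ of the ideal input, so we analyze the ideal experiment. Conditionally on all pairs $(\zeta,g)$, that experiment is an instance of the class in the theorem. The assumed risk bound therefore applies.

Declare a processor marked if $\hat f(\mathbf x_\zeta)>\hat f(-\mathbf x_\zeta)$, breaking ties by a coin. By (5), its term in (1) is at least $\Delta/2$ times the probability that the declaration is wrong.

Let $p_0=4(\kappa+1)^3$. Since $\Delta\asymp\kappa^{-2}(\log p)^{-5/2}n^{-1/2}$, we can choose $c$ so that the assumed bound is at most $\Delta/(20p_0)$. Select $p_0$ processors uniformly at random. By a union bound, all their declarations are correct with probability at least $0.9$.

**Recovering the secret.** Every marked tag gives the exact equation $\langle v,z_1\rangle\equiv q_1\pmod2$. Given $(z_1,z_2)$, a tag is marked with probability $(\kappa+1)^{-2}$. Hence, for each nonzero $u\in\mathbb F_2^\kappa$, a tag is marked and has $\langle u,z_1\rangle$ odd with probability $\frac12(\kappa+1)^{-2}$. The vectors $z_1$ of the selected marked tags therefore fail to span $\mathbb F_2^\kappa$ with probability at most
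$$2^\kappa\exp\Big(-\frac{p_0}{2(\kappa+1)^2}\Big)=2^\kappa e^{-2(\kappa+1)}<0.01 .$$
Gaussian elimination thus recovers $v$ with probability at least $0.88$. Stopping the sampling after $100p$ trials loses at most $0.03$, by Markov's inequality, and makes the running time $\mathrm{poly}(T,N)$. $\square$

## D PROOF OF THEOREM 3

Each processor will have $K\gg n$ items, indexed by $[K]$. About a quarter of the processors label their items by hidden parities, and almost all others label at random. This alone would be detectable by low-order statistics. We cancel those statistics with a small fraction of processors whose ratings increase with the item index.

### D.1 BOUND TERMS

For a distribution $\mu$ on $[K]$ and $f\in[-1,1]^K$, let $\mathsf P_{\mu,f}$ be the law of $n$ independent pairs $(k,y)$, where $k\sim\mu$ and $y$ is a sign with mean $f_k$. Call this law *sorted* if $f_1\le\dots\le f_K$. Let $\mathcal S$ be the cone of finite nonnegative combinations of sorted laws.

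For uniform $\mu$, write $\mathsf A_f=\mathsf P_{\mu,f}$ and $\mathsf U=\mathsf A_0$. As a polynomial in $f$,
$$\mathsf A_f=\mathsf U+\sum_{1\le|\gamma|\le n}f^\gamma\,\mathsf C_\gamma,$$
where $\gamma$ is a multi-index and each $\mathsf C_\gamma$ is a signed measure of total mass zero.

**Lemma 6.** *Let $R=16n^6$. Each $\mathsf C_\gamma$ equals $\mathsf C_\gamma^+-\mathsf C_\gamma^-$ for some $\mathsf C_\gamma^\pm\in\mathcal S$ with*
$$\|\mathsf C_\gamma^+\|_1+\|\mathsf C_\gamma^-\|_1\le\frac{2(R/K)^{|\gamma|}}{\gamma!}.$$

*Proof.* The convex hull of the sorted laws and their negatives is compact. By the separation theorem, it suffices to bound $|\langle F,\mathsf C_\gamma\rangle|$ by the right side for every $F$ whose integral against each sorted law lies in $[-1,1]$.

One sample has law $(\mu_k+y\,h_k)/2$, where $h_k=\mu_kf_k$. So $\langle F,\mathsf P_{\mu,f}\rangle=P(\mu,h)$ for a polynomial $P$ of degree at most $n$. Let $r=|\gamma|$, and list the indices of $\gamma$ with multiplicity as $k_1,\dots,k_r$.

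Fix $\mu$ and thresholds $l_1,\dots,l_r$. For $a\in[0,1/n]^r$, the vector $f=\sum_ia_i\mathbf 1\{\cdot\ge l_i\}$ gives a sorted law. Applying Proposition 3 in each variable bounds the mixed derivative in $a_1,\dots,a_r$ at zero by $(2n^3)^r$. Each coordinate vector is a difference of two such step vectors. Hence
$$\Big(\prod_{i=1}^r\mu_{k_i}\Big)\,|\partial_h^\gamma P(\mu,0)|\le(4n^3)^r.$$

Now take $\mu_s=(1-s)\,\mathrm{unif}+\frac sr\sum_i\delta_{k_i}$, and put $q(s)=\partial_h^\gamma P(\mu_s,0)$. This is a polynomial of degree at most $n$. For $s\ge1/(4n^2)$ we have $\mu_s(k_i)\ge1/(4n^3)$, so $|q(s)|\le R^r$. Proposition 3 on $[0,1]$ gives
$$\max_{[0,1]}|q|\le R^r+\frac1{4n^2}\cdot2n^2\max_{[0,1]}|q|.$$
Thus $|q(0)|\le2R^r$. Finally, $\langle F,\mathsf C_\gamma\rangle=K^{-r}q(0)/\gamma!$. $\square$

Let $\ell$ be a multiple of $4$, let $d\le\ell/4$ be a positive even integer, and set
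$$\epsilon=e^{-d^2/(4\ell)},\qquad K=\lfloor\epsilon^{-1/2}\rfloor .$$
We assume that $K$ is large and that $R^2\le\sqrt K$. Section D.2 chooses such parameters.

There is a set $\mathcal V\subset\{0,1\}^{4\ell}$ of at least $e^{\ell/8}$ vectors of weight $\ell$ whose supports pairwise meet in fewer than $\ell/2$ places. To see this, consider the vectors with a single one in each of $\ell$ groups of four coordinates. By Proposition 4, at most a fraction $e^{-\ell/8}$ of them meet a given one in $\ell/2$ or more places. A greedy choice gives $\mathcal V$.

For $v\in\mathcal V$ and $z\in\{0,1\}^{4\ell}$, define
$$\chi_v(z)=(-1)^{\langle v,z\rangle},\qquad a_v(z)=\mathbf 1\{|\langle v,z\rangle-\ell/2|\le d\},\qquad\psi_v(z)=\Pr_I\Big(\Big|\sum_{i\in I}z_i-\frac\ell4\Big|\le\frac d4\Big).$$
Here $I$ is a uniform subset of $\operatorname{supp}v$ of size $\ell/2$.

**Lemma 7.** *Let $z$ be uniform. Then $\psi_v(1-a_v)\le\epsilon$ everywhere, $\mathbb Ea_v\ge1-2\epsilon$, and $\mathbb E[\psi_va_v]\ge1-3\epsilon$. Each of the families $(\chi_v)_{v\in\mathcal V}$ and $(\chi_v\psi_v)_{v\in\mathcal V}$ is orthogonal, with norms at most one.*

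*Proof.* If $a_v(z)=0$, the mean over $I$ of $\sum_{i\in I}z_i$ is more than $d/2$ away from $\ell/4$. Proposition 4, for sampling without replacement, gives $\psi_v(z)\le\epsilon$. For independent bits, it gives $\mathbb E\psi_v\ge1-2\epsilon$ and $\mathbb Ea_v\ge1-2\epsilon$. The three inequalities follow.

Let $v'\ne v$. For every $I$, some coordinate lies in $\operatorname{supp}v$ but outside $I\cup\operatorname{supp}v'$. Flipping it changes the sign of $\chi_v$. It leaves $\chi_{v'}$, $\psi_{v'}$ and the event defined by $I$ unchanged. This proves orthogonality. $\square$

**The features.** Fix secrets $v_1,\dots,v_{K+2}\in\mathcal V$. A tag is a uniformly random $z=(z_1,\dots,z_{K+2})$, with blocks in $\{0,1\}^{4\ell}$. Abbreviate $\chi_k=\chi_{v_k}(z_k)$, and likewise $a_k$ and $\psi_k$. For the last two blocks put $\alpha_k=a_k\mathbf 1\{\chi_k=1\}$, and define
$$\alpha=\alpha_{K+1}\alpha_{K+2},\qquad\Lambda=\tfrac12\big(\chi_{K+1}\alpha_{K+2}+\chi_{K+2}\alpha_{K+1}\big).$$
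If $\alpha=1$, then $\Lambda=1$. If $\alpha=0$, then $|\Lambda|\le1/2$.

Let $s_k=\langle v_k,z_k\rangle-\ell/2+d$. Then $\chi_k=(-1)^{s_k}$, and $a_k=1$ exactly when $0\le s_k\le2d$. Define the integer-valued polynomials
$$P(s)=\sum_{i=0}^{2d}(-2)^i\binom si,\qquad H(s)=(1-P(s))^2+\binom s{2d+1}^2.$$
If $a_k=1$, then $P(s_k)=\chi_k$. On the last two blocks, $H(s_k)=0$ if $\alpha_k=1$, and $H(s_k)\ge1$ otherwise. With $W=1+2\max_{s\in\mathbb Z,\,|s|\le\ell}|P(s)|$, give item $k\in[K]$ the score
$$T(z,k)=P(s_k)+Wk\,\big(H(s_{K+1})+H(s_{K+2})\big).$$
It has two properties:

- If $\alpha=0$, then $T(z,k)$ is strictly increasing in $k$.
- If $\alpha=a_1=\dots=a_K=1$, then $T(z,k)=\chi_k$.

Let $\mathrm{ch}(z_k)$ list all parity characters of $z_k$ of degree at most $4d+2$. The score $T$ is linear in the feature vector
$$\big(e_k\otimes\mathrm{ch}(z_k),\ \ k\,\mathrm{ch}(z_{K+1}),\ \ k\,\mathrm{ch}(z_{K+2})\big),$$
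which does not depend on the secrets.

For integers $|s|\le\ell$ and $i\le2d+1$, we have $|\binom si|\le\binom{2\ell}{2d+1}$. So for an absolute constant $C_0$, the number $\Gamma=(\ell/d)^{C_0d}$ bounds $K$, the length of $\mathrm{ch}$, and all values of $|P|$ and $WH$ that occur. The feature vector has dimension at most $3K\Gamma$ and norm at most $2K\sqrt\Gamma$. By Parseval's identity, the coefficient vector has norm at most $\sqrt{K+2}\,\Gamma$.

Divide both vectors by these bounds to obtain $\mathbf x$ and $\mathbf w^*$. Since $T$ is an integer, distinct scores are at least $1/(4K^2\Gamma^2)$ apart. Assumption 2 therefore holds with $L=4K^2\Gamma^2$.

**The population.** Let $o(\gamma)$ be the number of odd entries of $\gamma$. Put
$$\mathsf G=\sum_{1\le|\gamma|\le n}\epsilon^{o(\gamma)}(\mathsf C_\gamma^++\mathsf C_\gamma^-)\in\mathcal S,\qquad b=\|\mathsf G\|_1,\qquad\mathsf N=(1-b)\mathsf U+\mathsf G.$$
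By Lemma 6,
$$b\le2\Big[\Big(\cosh\frac RK+\epsilon\sinh\frac RK\Big)^K-1\Big]\le2\big(e^{R^2/(2K)+\epsilon R}-1\big)\le\frac4{\sqrt K}.$$
So $\mathsf N$ is a probability law, and it does not depend on the secrets.

For $k\le K$, define signed measures on $\{\pm1\}$ by
$$\pi_k(\sigma)=\tfrac12\psi_ka_k(1+\sigma\chi_k),\qquad\pi_k'(\sigma)=\pi_k(\sigma)-\tfrac12\sigma\chi_k\psi_k.$$
Both have $\|\cdot\|_1\le1$. Let
$$\mathsf X=\sum_{\sigma\in\{\pm1\}^K}\Big(\prod_k\pi_k(\sigma_k)\Big)(\mathsf A_\sigma-\mathsf U),$$
and define $\mathsf X'$ in the same way from the $\pi_k'$. Given the tag $z$, the local sample will have law
$$\mathsf Q_z=\mathsf N+\alpha\,(\mathsf X-\mathsf X')+\Lambda\,(\mathsf X'+b\,\mathsf U-\mathsf G).\tag{7}$$

**Lemma 8.** *For every $z$, $\mathsf Q_z$ is a mixture of laws $\mathsf P_{\mu,f}$ in which $f_k$ is a nondecreasing function of $T(z,k)$.*

*Proof.* The measure (7) has total mass one.

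Suppose that $\alpha=1$. Let $\Psi=\prod_{k\le K}\psi_ka_k$ and $\chi=(\chi_1,\dots,\chi_K)$. Then
$$\mathsf Q_z=\mathsf U+\mathsf X=(1-\Psi)\,\mathsf U+\Psi\,\mathsf A_\chi.\tag{8}$$
The law $\mathsf U$ has constant $f$. If $\Psi>0$, then $T(z,k)=\chi_k$ for all $k$. Both components are therefore of the required form.

Suppose that $\alpha=0$. Then
$$\mathsf Q_z=\big(1-(1-\Lambda)b\big)\mathsf U+(1-\Lambda)\mathsf G+\Lambda\mathsf X'.$$
The even moments of $\pi_k'$ equal $\psi_ka_k$, and its odd moments equal $-\chi_k\psi_k(1-a_k)$. By Lemma 7, $\mathsf X'=\sum_\gamma c_\gamma\mathsf C_\gamma$ with $|c_\gamma|\le\epsilon^{o(\gamma)}$. Since $|\Lambda|\le1-\Lambda$, each $\mathsf C_\gamma^\pm$ has a nonnegative coefficient in $(1-\Lambda)\mathsf G+\Lambda\mathsf X'$. Also $(1-\Lambda)b\le1$. Thus $\mathsf Q_z\in\mathcal S$. This suffices, because $T(z,k)$ is strictly increasing in $k$. $\square$

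To draw a processor, draw $z$ and then a component of this mixture. By Lemma 8, the population satisfies Assumption 1, and each processor holds $n$ independent samples from its own distribution.

**Lemma 9.** *Let $F$ be a fixed function of the tag and the local sample, with $|F|\le1$. Put $\delta_F=\mathbb E_z\langle F(z,\cdot),\mathsf Q_z-\mathsf N\rangle$. If the secrets are independent and uniform in $\mathcal V$, then*
$$\mathbb E\,\delta_F^2\le4(K+2)^2/|\mathcal V|.$$

*Proof.* In (7), telescope $\mathsf X-\mathsf X'$ by replacing one $\pi_k$ by $\pi_k'$ at a time, and expand $\Lambda$. This gives
$$\mathsf Q_z-\mathsf N=\sum_{k\le K}\chi_k\psi_k\,\mathsf Y_k+\chi_{K+1}\mathsf Y_{K+1}+\chi_{K+2}\mathsf Y_{K+2}.$$
Each $\mathsf Y_k$ is a signed measure with $\|\mathsf Y_k\|_1\le2$ that depends on neither $z_k$ nor $v_k$.

Fix all secrets other than $v_k$. The $k$-th term of $\delta_F$ is the inner product of $\chi_{v_k}\psi_{v_k}$, or of $\chi_{v_k}$, with the function
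$$z_k\mapsto\mathbb E\big[\langle F(z,\cdot),\mathsf Y_k\rangle\mid z_k\big].$$
This function is bounded by $2$ and does not depend on $v_k$. By Lemma 7 and Bessel's inequality, the term has mean square at most $4/|\mathcal V|$ over $v_k$. The triangle inequality in $L^2$ finishes the proof. $\square$

### D.2 PROOF OF THEOREM 3

**Parameters.** Let $\ell$ be the least multiple of $4$ above $8(3C+2)\ln m$. Then $|\mathcal V|\ge m^{3C+2}$. Let $d=2\lfloor\vartheta\ell\rfloor$, where $\vartheta=\vartheta(C)>0$ is small enough that $\Gamma\le m^{1/8}$ for large $m$. This is possible because $\vartheta\log(1/\vartheta)\to0$.

The dimension and $L$ are then at most $m$, and we pad the features with zeros. Also $m^{c_1}\le K\le m^{1/8}$ for some $c_1=c_1(C)>0$. Put $c=c_1/25$. For $n\le m^c$ and large $m$, we have $R^2=256n^{12}\le\sqrt K$, as required.

**The optimal score.** Every processor contributes a nonnegative amount to $\mathrm{Adv}(t)$. Keep only the components $\mathsf A_\chi$ in (8). Lemma 7 gives $\mathbb E\alpha\ge(\frac12-2\epsilon)^2$ and $\mathbb E\Psi\ge1-3K\epsilon$. Also $\mathbb E|\chi_k-\chi_{k'}|=1$ for $k\ne k'$. Therefore
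$$\mathrm{Adv}(t)\ge\frac1{4K^2}\sum_{k,k'}\mathbb E\big[\alpha\Psi\,|\chi_k-\chi_{k'}|\big]\ge\frac14\Big(\frac12-2\epsilon\Big)^2\Big(1-\frac1K\Big)(1-6K\epsilon)\ge\frac1{20}.$$

**The algorithm.** Fix its random bits, and answer each query by its mean under a uniform tag and the law $\mathsf N$. The resulting queries and output $\hat f$ do not depend on the secrets. Add one more query,
$$F_0=\tfrac12(y_1-y_2)\operatorname{sgn}\big(\hat f(\mathbf x_1)-\hat f(\mathbf x_2)\big).$$
Its population mean is $2\,\mathrm{Adv}(\hat f)$. Its mean under $\mathsf U$ is zero, so its mean under $\mathsf N$ is at most $b$.

By Lemma 9 and Markov's inequality, the probability over the secrets that some query has $|\delta_F|>m^{-C}$ is at most
$$(m^C+1)\,m^{2C}\,\frac{4(K+2)^2}{m^{3C+2}}\le0.01 .$$
Outside this event all the answers are valid, and
$$\mathrm{Adv}(\hat f)\le(b+m^{-C})/2\le m^{-c}.$$
Let the oracle return the mean under $\mathsf N$ whenever that answer is valid, and the true mean otherwise. By averaging, there is one choice of secrets for which the bound holds with probability at least $0.99$ over the algorithm's random bits. $\square$

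## E PROPOSITIONS

**Proposition 1** (see Boucheron et al., 2005). *On any $k$ points of $\mathbb R^m$, the indicators of open or closed homogeneous halfspaces have Rademacher average at most $C\sqrt{m/k}$. By the standard count of faces in a hyperplane arrangement, $k$ linear forms on $\mathbb R^m$ take at most $(2k+1)^m$ sign patterns.*

**Proposition 2** (optimality conditions of isotonic regression). *Let $\hat y$ be the least squares fit of $y\in[-1,1]^n$ by a nondecreasing function of $s\in\mathbb R^n$. Then $\hat y\in[-1,1]^n$, $\|y-\hat y\|\le\|y\|$, $\langle y-\hat y,s\rangle_n\le0$, and $\langle y-\hat y,\theta(\hat y)\rangle_n=0$ for every function $\theta$.*

**Proposition 3** (A. A. Markov). *A polynomial $q$ of degree at most $n$ satisfies $\max_I|q'|\le(2n^2/|I|)\max_I|q|$ on every compact interval $I$.*

**Proposition 4** (Hoeffding, 1963). *Let $S$ be a sum of $k$ variables in $[0,1]$ that are independent, or are sampled without replacement from a finite population. Then $\Pr(S-\mathbb ES\ge a)$ and $\Pr(S-\mathbb ES\le-a)$ are each at most $e^{-2a^2/k}$ for $a\ge0$.*
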